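# Synthesizing Petri nets from semilinear reachability sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many Petri nets have semilinear reachability sets. We consider the converse problem of recovering a net from such a set. We show that (1) it is decidable in elementary time whether a given semilinear set is the reachability set of some Petri net, and a net can be constructed if there is one; the same holds for vector addition systems and for every class of nets defined by a Presburger condition on single transitions; (2) it is decidable in elementary time whether the reachability set of a given net equals a given semilinear set, although each of the two inclusions is Ackermann-hard; (3) a semilinear reachability set is always exhausted by runs made of boundedly many loops, with a triply exponential bound on the lengths of the loops and the weights of their arcs.

## 1. Introduction

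Semilinear sets are a standard finite description of the markings that a Petri net can reach. Takada [17] studied how to learn them, with the aim of learning Petri nets and other models of parallel computation. His procedures return constants and periods. In his concluding remarks he pointed out the missing step: even for weakly persistent nets, whose reachability sets are semilinear [18], it was not clear how to get from the set back to a net.

We study this step for arbitrary nets. Given a semilinear set $S\subseteq\mathbb N^k$, is there a net with $k$ places whose reachability set is $S$? The theory of regions [1] treats a different problem, in which a transition system or a language is given and the places are to be found. Best and Devillers [2] have studied synthesis from a set of markings. For a finite set only finitely many transitions are useful, so decidability is clear. For infinite semilinear sets we know of no earlier decision procedure. The difficulty is that infinitely many transitions may be compatible with $S$, and nothing obvious bounds the ones that are needed.

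Even checking one proposed net is nontrivial. Hauschildt [7] proved that semilinearity of a reachability set is decidable, and Guttenberg, Raskin and Esparza [6] gave a new proof. Leroux [10] proved that a net with a semilinear reachability set is *flatable*: there are words $w_1,\dots,w_\ell$ such that the runs in $w_1^*\cdots w_\ell^*$ reach every reachable marking. These results make it decidable whether a reachability set equals $S$. However, the procedures either enumerate words without a bound or call on the reachability problem, which is Ackermann-hard [4, 12]. Jančar, Leroux and Sutre [9] showed that the special case in which $S$ consists of all configurations is EXPSPACE-complete.

Our results are as follows. *Elementary* means bounded by a tower of exponentials of fixed height. The dimension is part of the input and integers are written in binary.

- Whether a semilinear set is the reachability set of a Petri net is decidable in elementary time. The initial marking may be given or unknown, and the transitions may be restricted to any semilinear set (Theorem 6.2).
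- Whether a given net has a given semilinear reachability set is decidable in elementary time (Theorem 6.3). Hence a semilinear reachability set can be computed in time elementary in the sizes of the net and of the output.
- Leroux's flatability theorem holds with a triply exponential bound. If the net is only known to be a finite subset of a semilinear set $T$ of transitions, the words can be chosen over $T$ with a bound independent of the net (Theorem 5.3).

Section 2 fixes notation. Section 3 treats runs inside a strongly connected component, building on Rackoff [16] and on Leroux's work on mutual reachability [11, 13]. Section 4 gives two lemmas for infinite sets of transitions. Section 5 proves the main bound by eliminating the sets of periods of $S$ one at a time. Section 6 derives the decision procedures, and Section 7 applies them to learning.

## 2. Preliminaries

Vectors are compared coordinatewise, and the *norm* $\|x\|$ is the largest absolute value of an entry of $x$. For an integer $B$, we write $x\ge B$ if every entry is at least $B$. For a finite set $P\subseteq\mathbb Z^k$ and $n\in\mathbb Z^P$, put
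$$Pn=\sum_{p\in P}n(p)\,p,\qquad P^*=\{Pn\mid n\in\mathbb N^P\}.$$
A *linear set* is a set $L(c;P)=c+P^*$ with *constant* $c\in\mathbb N^k$ and a finite set $P\subseteq\mathbb N^k$ of *periods*. A *semilinear set* is a finite union of linear sets. It is always given with a representation, and its *norm* is the largest integer in that representation. All constants hidden by $O(\cdot)$ are absolute.

A *transition* is a pair $t=(u,v)\in\mathbb N^{2k}$. It leads from the *marking* $u+z$ to $v+z$ for each $z\in\mathbb N^k$, written $u+z\xrightarrow{t}v+z$. A *Petri net* is a finite set $F$ of transitions, and $R(F,c)$ is the set of markings reachable from $c$. The *weight* of a word $w=t_1\cdots t_m$ is $\sum_i(1+\|t_i\|)$. Its *effect* $\Delta w$ is the vector that it adds to a marking.

**Definition 2.1.** Let $T$ be a possibly infinite set of transitions. We write $x\leadsto_{\ell,N}y$ *over* $T$ if some word $w_1^{n_1}\cdots w_\ell^{n_\ell}$ leads from $x$ to $y$, where each $w_i$ is a possibly empty word over $T$ of weight at most $N$. Such a run is called *flat*. We write $x\leadsto_{\ell,N}Y$ if this holds for some $y\in Y$.

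A *vector addition system with states* (VASS) is a finite directed graph with edges labelled by vectors in $\mathbb Z^k$. A *configuration* is a pair of a state and a vector in $\mathbb N^k$. A step follows an edge and adds its label, provided that the result is nonnegative. Our systems have a distinguished state $h$, and we identify a marking $x$ with $(h,x)$. A *block* is a walk from $h$ to $h$. In a VASS, $\leadsto_{\ell,N}$ is defined as above with blocks of length at most $N$ as the words $w_i$.

Besides Dickson's lemma, Carathéodory's theorem and Cramer's rule, we use three known results.

**Proposition 2.2** (Pottier [15]). *Consider $a$ linear equations and nonstrict inequalities in $r$ unknowns, with integer coefficients of absolute value at most $Z\ge1$. The set of solutions in $\mathbb N^r$ is $K+\Pi^*$, where $K$ and $\Pi$ are finite and $\Pi^*$ is the solution set of the homogeneous system. The entries of each element of $\Pi$ sum to at most $((r+3)Z)^a$. If the constant terms are also bounded by $Z$, the same holds for $K$.*

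**Proposition 2.3** (Rackoff [16]). *Let $Z\ge2$ bound the number of states of a $k$-dimensional VASS, the norms of its labels, and $\|b\|$. If a configuration can reach a given state with a vector $\ge b$, it can do so within $Z^{2^{O(k^2)}}$ steps.*

Rackoff works without states. With states, his recurrence for the length becomes $f(0)=Z$, $f(i+1)=Z(Zf(i)+Z)^{i+1}+f(i)$.

**Proposition 2.4** (Ginsburg and Spanier [5], Oppen [14]). *The semilinear sets are the sets definable in Presburger arithmetic. Quantifiers can be eliminated, and sentences decided, in elementary time.*

Together with Proposition 2.2, this converts formulas to semilinear representations in elementary time.

Flat runs are described by linear systems. Indeed, a word or block $w$ has a least marking $m_w$ at which it can be executed. For $n\ge1$, the word $w^n$ leads from $x$ to $y$ if and only if
$$y=x+n\Delta w,\qquad x\ge m_w,\qquad y-\Delta w\ge m_w. \tag{1}$$
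A factor with exponent $0$ can be replaced by the empty word. Thus, once the words are fixed, a flat run with $\ell$ factors is described by $O(k\ell)$ linear conditions on its exponents and intermediate markings.

## 3. Flat runs inside a component

In this section, $\mathcal V$ is a VASS of dimension $k$ and $P\subseteq\mathbb N^k$ is finite. The integer $Z\ge2$ bounds the number of states, the norms of the labels, and the norms of the elements of $P$.

**Definition 3.1.** The system $\mathcal V_P$ is obtained from $\mathcal V$ by adding, for each $p\in P$, two *auxiliary* loops at $h$ with labels $p$ and $-p$. The *component* $M(q)$ of a marking $q$ is the set of configurations mutually reachable with $q$ in $\mathcal V_P$.

We shall use the component to construct flat runs of $\mathcal V$ itself. Fix $q$ and write $M=M(q)$. Note that $q+P^*\subseteq M$. No bound in this section depends on $q$.

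Let $\eta=Ck^5$ for a sufficiently large absolute constant $C$; the exponents $O(k^i)$ below do not depend on $C$. Put $\lambda_0=Z$ and $\lambda_{j+1}=\lambda_j^{\eta}$. Call $J\subseteq\{1,\dots,k\}$ *bounded* if $x(i)<\lambda_{|J|}$ for all $i\in J$ and all $(s,x)\in M$. The empty set is bounded. Fix a maximal bounded set $I$, and put
$$\lambda=\lambda_{|I|},\qquad \Theta=\lambda^{\eta-1},\qquad B_0=\lambda_{k+1}.$$
A marking is *large* if it agrees with $q$ on $I$ and all its other entries are at least $\Theta$.

For $J\supseteq I$, let $G_J$ be the graph with vertices $(s,x|_J)$ for $(s,x)\in M$. Its edges are the images of the steps of $\mathcal V_P$ inside $M$, each labelled by the edge used. It is strongly connected. The graph $G=G_I$ has $\nu\le\lambda^{k+1}$ vertices. Let $o$ be the vertex of $q$. Along a walk in $G$ the coordinates in $I$ are given by the vertices, so only the other coordinates can prevent its execution.

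Since $q+P^*\subseteq M$, the elements of $P$ vanish on $I$. The auxiliary edges are therefore loops in $G$, and deleting them leaves a strongly connected graph $G^0$.

The next lemma is a form of the extraction argument of [11, 16].

**Lemma 3.2.** *There are closed walks $\alpha,\alpha'$ at $o$ in $G^0$, of length at most $B_0$, with the following property. For every $n\in\mathbb N^P$ with $n\ge B_0$, the walk $\alpha$ leads from $q+Pn$ to a large marking, and $\alpha'$ leads from a large marking to $q+Pn$.*

**Proof.** Put $L_j=(j+1)\lambda_j^{k+1}$. We prove the following by induction on $|J|$, for $J\supseteq I$. For each $a\in M$, there is a walk in $G$ of length at most $L_{|J|}$ from the vertex of $a$ to $o$ such that, starting from $a$, the coordinates in $J$ stay nonnegative and those in $J\setminus I$ end with values at least $\Theta$.

For $J=I$, take a simple path. Otherwise $J$ is not bounded. Take a shortest path in $G_J$ from the vertex of $a$ to a vertex with an entry, say the $i$th, of at least $\lambda_{|J|}$. Its length is at most $\lambda_{|J|}^{k+1}$, and $i\notin I$. Its last vertex is the image of some $a'\in M$. Project the path to $G$ and append the walk given by induction for $a'$ and $J\setminus\{i\}$. Along the appended walk, coordinate $i$ stays at least
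$$\lambda_{|J|}-ZL_{|J|-1}\ \ge\ \lambda_{|J|-1}^{\eta-1}\ \ge\ \Theta .$$
The total length is at most $L_{|J|}$, which completes the induction.

For $a=q$ and $J=\{1,\dots,k\}$ we obtain a run of $\mathcal V_P$ from $q$ to a large marking, of length at most $L_k\le B_0$. Delete its auxiliary edges to get $\alpha$. When $\alpha$ starts from $q+Pn$ with $n\ge B_0$, each configuration exceeds the corresponding one of the original run by an element of $P^*$. So $\alpha$ is executable and ends in a large marking. The same argument in the reversed system, which has the same component, gives $\alpha'$. □

Let $D$ be the set of effects of simple cycles of $G^0$, and put $D^+=\{Dy\mid y\in\mathbb N^D,\ y\ge1\}$. The elements of $D$ vanish on $I$ and have norm at most $\lambda^{k+2}$, so $|D|\le\lambda^{O(k^2)}$. Call a vector *tame* if it equals $Dy$ for some integer vector $y\ge1$ whose entries sum to at most $\lambda^{c_0k^3}$. By Proposition 2.2, applied to the $k$ equations $\Pi a=Dy$, the absolute constant $c_0$ can be chosen so that the following holds.

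> (†) If $\Pi$ is a set of integer vectors of norm at most $Z$ and $\Pi^*$ meets $D^+$, then some tame vector is a sum of at most $\lambda^{c_0k^3}$ elements of $\Pi$.

Put $\mu=\nu^2+1$.

**Lemma 3.3.** *Let $r$ be tame, let $z$ be a sum of $m$ elements of $D\cup-D$, and let $j\ge m$. If $x$ and $x'=x+z+j\mu r$ are large markings, then $x\leadsto_{k+1,B_0}x'$ in $\mathcal V$.*

**Proof.** Let $U=\{\mu r\}\cup\{\mu r\pm f\mid f\in D\}$. Then $x'-x\in U^*$.

Take a closed walk $\tau$ at $o$ in $G^0$ that visits every vertex and has length at most $\nu^2$. Its effect is a sum of at most $\nu^2$ elements of $D$. Hence $u-\Delta\tau\in D^*$ for each $u\in U$. Splicing simple cycles into $\tau$ shows that $u$ is the effect of a closed walk at $o$ of length $\lambda^{O(k^3)}$.

Choose a closed orthant containing $x'-x$. The condition that $Ua$ lie in this orthant is a system of $k$ homogeneous inequalities in $a\in\mathbb N^U$. By Proposition 2.2, $x'-x\in A^*$ for a finite subset $A$ of the orthant, consisting of effects of closed walks at $o$ of length $\lambda^{O(k^4)}$. In particular $|A|\le\lambda^{O(k^5)}$.

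Order $A$, and take the lexicographically least $b\in\mathbb N^A$ with $Ab=x'-x$. By Cramer's rule, any $k+1$ elements of $A$ satisfy a nontrivial integer relation with coefficients bounded by some $K=\lambda^{O(k^5)}$. At most $k$ entries of $b$ exceed $K$, since otherwise adding or subtracting such a relation would decrease $b$. Use the walks of these entries as loops. Concatenate all the other walks, with their multiplicities, into one block of length $\lambda^{O(k^5)}\le B_0$.

All the effects lie in one orthant. So the vector reached after each of the short closed walks lies coordinatewise between $x$ and $x'$, and is large. The next walk lowers any coordinate by at most $Z\lambda^{O(k^4)}\le\Theta$. The whole sequence is therefore executable. □

In the following theorem, the constants of $X$ may be arbitrarily large.

**Theorem 3.4.** *There is $B\le Z^{2^{O(k^2)}}$, depending only on $Z$ and $k$, with the following property. Let $X$ be a semilinear set whose periods have norm at most $Z$. Suppose that*

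> (∗) *for every $n\in\mathbb N^P$, some marking in $X\cap M(q)$ is reachable from $q+Pn$ in $\mathcal V$.*

*Then one of the following holds in $\mathcal V$:*

(a) *for every $n\ge B$, we have $q+Pn\leadsto_{k+3,B}X$;*

(b) *for every $n\ge B$, there is $n'\in\mathbb N^P$ with an entry less than $B$ such that $q+Pn\leadsto_{k+3,B}q+Pn'$.*

**Proof.** Some run of $\mathcal V_P$ from $q$ to $q$ traverses every edge of $G$. Deleting its auxiliary edges gives a closed walk through every edge of $G^0$ whose effect lies in $(P\cup-P)^*$. A sufficiently large multiple of its multiset of edges contains one copy of every simple cycle, and what remains decomposes into simple cycles. Thus $(P\cup-P)^*$ meets $D^+$. By (†), there is $g\in\mathbb Z^P$ such that $\|g\|\le B_0$ and $Pg$ is tame.

We choose $B$ at least $B_0+2B_0^3$, and at least the bound of Proposition 2.3 with $B_0$ in place of $Z$. Let $n\ge B$.

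*Case 1: $g$ has a negative entry.* Take the largest $j$ for which $n'=n+j\mu g\ge B_0$. Since $\mu\|g\|\le B_0^2$, we have $j\ge2B_0$, and $n'$ has an entry less than $B$. By Lemma 3.2, the markings $q+Pn+\Delta\alpha$ and $q+Pn'-\Delta\alpha'$ are large. Their difference is $z+j\mu Pg$, where $z=-\Delta\alpha-\Delta\alpha'$ is a sum of at most $2B_0$ elements of $-D$. Execute $\alpha$, then the run of Lemma 3.3, then $\alpha'$. This proves (b).

*Case 2: $g\ge0$.* For each $i\in\mathbb N$, take a run $\rho_i$ of $\mathcal V$ from $q+P(n+ig)$ to some $x_i\in X\cap M$. Both ends lie in $M$, so $\rho_i$ is a walk in $G^0$. Its effect is the effect of a simple path plus $Dy_i$ for some $y_i\in\mathbb N^D$.

For infinitely many $i$, the simple path is the same and $x_i$ lies in the same linear set $L(b;\Pi)$ of $X$, say $x_i=b+\Pi a_i$. By Dickson's lemma, two of these indices $i<i'$ satisfy $a_i\le a_{i'}$ and $y_i\le y_{i'}$. Then
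$$\Pi(a_{i'}-a_i)=(i'-i)Pg+D(y_{i'}-y_i)\in D^+ .$$
By (†), there is a tame $r\in\Pi^*$. It is nonnegative and vanishes on $I$.

The walk $\alpha'\rho_i$ leads from a large marking to $x_i$. Regard the reversal of $G^0$ as a VASS and apply Proposition 2.3. This gives a walk $\beta$ in $G^0$, of length at most $B$, that leads from a large marking $x$ to $x_i$. Put
$$z=x-(q+Pn+\Delta\alpha)=iPg+(\Delta\rho_i-\Delta\beta)-\Delta\alpha .$$
The walks $\rho_i$ and $\beta$ have the same endpoints in $G^0$, so one return path closes both. Hence $z$ lies in the group generated by $D$. For sufficiently large $j$, Lemma 3.3 leads from $q+Pn+\Delta\alpha$ to the large marking $x+j\mu r$. From there $\beta$ leads to $x_i+j\mu r\in L(b;\Pi)$. This proves (a). □

Taking $P=\emptyset$ gives the following corollary. For a singleton $X$, it is close to Leroux's description of mutual reachability [13].

**Corollary 3.5.** *Let $X$ be semilinear, with periods of norm at most $Z$. If $X$ contains a marking mutually reachable with $q$ in $\mathcal V$, then $q\leadsto_{k+3,B}X$.*

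## 4. Semilinear sets of transitions

Let $T=\bigcup_{i=1}^m L((u_i,v_i);\Pi_i)\subseteq\mathbb N^{2k}$ have norm at most $N\ge1$. We simulate $T$ by a VASS $\mathcal V(T)$ of dimension $2k$, whose last $k$ coordinates hold tokens that have been produced but not yet delivered. Its states are $h,s_1,\dots,s_m$. Its edges are:

1. an edge from $h$ to $s_i$ with label $(-u_i,v_i)$, and one back with label $0$;
2. a loop at $s_i$ with label $(-u,v)$ for each $(u,v)\in\Pi_i$;
3. a loop at $h$ with label $(e,-e)$ for each unit vector $e\in\mathbb N^k$.

We identify $x\in\mathbb N^k$ with $(x,0)\in\mathbb N^{2k}$.

**Lemma 4.1.** *If $x\xrightarrow{t}y$ with $t\in T$, then $y$ is reachable from $x$ in $\mathcal V(T)$. If $x,y\in\mathbb N^k$ and $x\leadsto_{\ell,B}y$ in $\mathcal V(T)$, then $x\leadsto_{\ell,(N+1)B}y$ over $T$.*

**Proof.** An excursion from $h$ to $s_i$ and back spells out a transition $(u,v)\in T$, and every transition of $T$ arises in this way. The excursion has effect $(-u,v)$, and it is executable from $(x,x')$ exactly when $x\ge u$. The loops at $h$ can then deliver $v$. This proves the first statement.

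To a block of length at most $B$, assign the word of transitions spelled by its excursions. This word has weight at most $(N+1)B$. If the block leads from $(x,x')$ to $(y,y')$, the word leads from $x+x'$ to $y+y'$. The second statement follows. □

The next lemma will turn the finiteness of an unknown net into a numerical bound.

**Lemma 4.2.** *Let $\mathcal R\subseteq\mathbb N^d\times\mathbb N$ be semilinear, of norm at most $Z\ge2$. Suppose that there is $\sigma_0$ such that each $n\in\mathbb N^d$ has $(n,\sigma)\in\mathcal R$ for some $\sigma\le\sigma_0$. Then one can take $\sigma_0\le Z^{2^{O(d^2)}}$.*

**Proof.** For $d=0$, take a constant of $\mathcal R$. Let $d\ge1$, and put $Z_1=d!\,Z^d$ and $Z_2=d!\,Z_1^d$. By Cramer's rule, every cone in $\mathbb R^d$ generated by integer vectors of norm at most $Z$ is defined by inequalities $f\cdot y\ge0$, with integer vectors $f$ of norm at most $Z_1$.

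Fix $n$, and let $K$ be the cone defined by all inequalities of this form that $n$ satisfies. It lies in the nonnegative orthant and is generated by integer vectors of norm at most $Z_2$. Each integer form $f$ of norm at most $Z_1$ is nonnegative on $K$ or nonpositive on $K$. By Carathéodory's theorem, $n=\sum_i\gamma_iv_i$ with at most $d$ of these generators $v_i$ and real $\gamma_i\ge0$.

Put $A_0=Z_2$ and $A_{j+1}=A_j^{C'd}$, for a large absolute constant $C'$. One of the intervals $[A_j,A_{j+1})$, $0\le j\le d$, contains no $\gamma_i$. Call it $[A,A')$. Let $J=\{i\mid\gamma_i\ge A'\}$, and put $a_i=\lfloor\gamma_i\rfloor$ for $i\in J$. Then
$$n=n_0+\sum_{i\in J}a_iv_i,\qquad \|n_0\|\le dA^2,\qquad a_i\ge A' .$$

Let $v=\sum_{i\in J}v_i$. For each nonnegative multiple $j$ of $Z_1!$, choose $(n+jv,\sigma_j)\in\mathcal R$ with $\sigma_j\le\sigma_0$. By Dickson's lemma, two of these points have the same last entry, lie in the same linear set $L$ of $\mathcal R$, and have coefficient vectors that increase with $j$. Let $\Pi_0$ be the set of vectors $p$ for which $(p,0)$ is a period of $L$. Then $v$ lies in the cone generated by $\Pi_0$.

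Every $v_i$ with $i\in J$ lies in that cone too. Indeed, let $f\cdot y\ge0$ be one of its defining inequalities. If $f$ is nonnegative on $K$, then $f\cdot v_i\ge0$. If $f$ is nonpositive on $K$, then $f\cdot v\ge0$ forces $f\cdot v_i=0$. By Carathéodory's theorem and Cramer's rule, $m_iv_i\in\Pi_0^*$ for some integer $m_i$ with $1\le m_i\le Z_1$.

Let $r_i$ be the residue of $a_i$ modulo $m_i$. Consider the condition that
$$n'=n_0+\sum_{i\in J}(r_i+m_iy_i)v_i$$
belong to the projection of $L$ to $\mathbb N^d$. This is a system of $d$ equations in the $y_i$ and the coefficients of the periods of $L$. It is solvable over $\mathbb N$, because the chosen point $n+jv$ has $j$ divisible by every $m_i$. Its coefficients, constant terms and number of unknowns are all $A^{O(1)}$.

Proposition 2.2 now gives a point $(n',\sigma)\in L$ for which $\sigma$ and all $r_i+m_iy_i$ are at most $A^{O(d)}\le A'$. So $n-n'$ is a nonnegative integer combination of the vectors $m_iv_i$, and lies in $\Pi_0^*$. Hence $(n,\sigma)\in L$, with $\sigma\le A_{d+1}\le Z^{2^{O(d^2)}}$. □

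## 5. An elementary bound for flat runs

It is convenient to let runs lead towards a target. We shall reverse them in Section 6.

**Definition 5.1.** A net $F$ *drains* $S$ into $E$ if from each marking of $S$ there is a run of $F$ that stays in $S$ and ends in $E$.

For finite sets $Q,P\subseteq\mathbb N^k$ and $H=Q+P^*$, define the *boundary*
$$\partial_BH=\{q+Pn\mid q\in Q,\ n\in\mathbb N^P,\ n(p)<B\text{ for some }p\in P\}.$$
It is empty if $P=\emptyset$. The next lemma replaces $H$ by its boundary in the target of a family of flat runs.

**Lemma 5.2.** *Let $T$ and $E$ be semilinear, let a finite $F\subseteq T$ drain $S$ into $E$, and let $H=Q+P^*\subseteq S$. Let $d\ge\max(k,|P|)$. Let $N\ge2$ bound the norms of $T,E,Q,P$ and the number of linear sets of $T$. Suppose that*
$$x\leadsto_{\ell,N}E\cup H\quad\text{over $T$, for all }x\in S.$$
*Then, for some $N'\le N^{\kappa}$ with $\kappa=(\ell+2)^{O(1)}2^{O(d^2)}$,*
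$$x\leadsto_{2\ell+2k+5,\,N'}E\cup\partial_{N'}H\quad\text{over $T$, for all }x\in S.$$

**Proof.** Call a number *moderate* if it has a bound of the form $N^\kappa$ in the statement. Each linear system below has $O(k(\ell+k))$ conditions and moderately many unknowns. Thus Proposition 2.2, Theorem 3.4 and Lemma 4.2 turn moderate bounds into moderate bounds. Their applications are nested only a fixed number of times.

Let $\mathcal V=\mathcal V(T)$, and let $M(q)$ denote the component of $q$ in $\mathcal V_P$. Define
$$\begin{aligned}
W&=\{y\mid y\leadsto_{\ell,N}E\},\\
X&=W\cup\{x\mid x\xrightarrow{t}y\text{ for some }t\in F,\ y\in W\},\\
Y_q&=\{x\mid x\xrightarrow{t}y\leadsto_{\ell,N}L(q;P)\text{ for some }t\in T\text{ and some }y\}\qquad(q\in Q).
\end{aligned}$$
There are finitely many words of weight at most $N$. By (1) and Proposition 2.2, the sets $W$ and $Y_q$ are semilinear of moderate norm. In the systems describing $X$, the entries of $t\in F$ occur only as constant terms. Hence $X$ is semilinear with moderate periods.

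For $q,q'\in Q$, write $q\Rightarrow q'$ if $M(q)$ meets $Y_{q'}$. In that case $q'$ is reachable from $q$ in $\mathcal V_P$.

*Step 1. If $q\Rightarrow q'$, then a word over $T$ of moderate weight leads from $q+Pa$ to $q'+Pa'$, for some $a,a'\in\mathbb N^P$ of moderate norm.*

Apply Corollary 3.5 to the system $\mathcal V_P$ and the set $Y_{q'}$. This gives a chain
$$q\leadsto x\xrightarrow{t}y\leadsto_{\ell,N}q'+Pb,$$
whose first part is a flat run of $\mathcal V_P$ with $2k+3$ blocks of moderate length. Keep fixed the blocks, the words, and a linear set of $T$ containing $t$. The chain is then a solvable linear system with moderate coefficients and constant terms. So $t$, $b$ and all exponents can be chosen moderate.

The first part now has moderate length $m$. Delete its auxiliary edges and start it from $q+Pa$, where $a=(m,\dots,m)$. This gives a run of $\mathcal V$ to $x+Pb'$, for some $b'\in\mathbb N^P$ with $\|b'\|\le2m$. Translate it by Lemma 4.1, and append the rest of the chain, shifted by $Pb'$. This proves the claim.

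Call $q_0\in Q$ *terminal* if $q_0\Rightarrow^*q'$ implies $q'\Rightarrow^*q_0$. Each $q\in Q$ has a $\Rightarrow$-path of length less than $|Q|\le(N+1)^k$ to a terminal element $q_0$. Concatenate the words along this path. We obtain a moderate $B_1$, independent of $q$, and a word of moderate weight that leads
$$\text{from }q+Pn\text{ to }q_0+P(n+\delta)\quad\text{for all }n\ge B_1, \tag{2}$$
where $\|\delta\|\le B_1$.

*Step 2. Every terminal $q_0$ satisfies condition* (∗) *of Theorem 3.4 for the set $X$.*

Let $x_0=q_0+Pn$. It lies in $S$ and in $M(q_0)$. Take a run $x_0,x_1,\dots$ of $F$ inside $S$ that ends in $E$. Since $E\subseteq X$, there is a least $i$ with $x_i\in X$. We show by induction that $x_j\in M(q_0)$ for all $j\le i$.

Let $j<i$ and $x_j\in M(q_0)$. Since $x_j\notin X$, we have $x_{j+1}\notin W$. Since $x_{j+1}\in S$, the hypothesis gives $x_{j+1}\leadsto_{\ell,N}L(q';P)$ for some $q'\in Q$. Thus $x_j\in Y_{q'}$, so $q_0\Rightarrow q'$, and therefore $q'\Rightarrow^*q_0$. In $\mathcal V_P$ we can pass from $q_0$ through $x_j$, $x_{j+1}$ and $q'$ back to $q_0$. Hence $x_{j+1}\in M(q_0)$.

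So $x_i\in X\cap M(q_0)$, and it is reachable from $x_0$ in $\mathcal V$ by Lemma 4.1.

*Step 3. Completing the runs.*

Apply Theorem 3.4 to a terminal $q_0$, and let $B$ be the resulting moderate bound. If (b) holds, then by Lemma 4.1
$$q_0+Pn\leadsto_{2k+3,(N+1)B}\partial_BH\quad\text{over $T$, for all }n\ge B.$$

If (a) holds, such runs lead to $X$ instead. To go on to $W$ we may need one transition of $F$, whose norm is unknown. Let $\mathbf B=(B,\dots,B)\in\mathbb N^P$. Let $\mathcal R$ be the set of pairs $(n,\sigma)\in\mathbb N^P\times\mathbb N$ for which there are $x$ and $y\in W$ such that

- $q_0+P(n+\mathbf B)\leadsto_{2k+3,(N+1)B}x$ over $T$, and
- either $x=y$, or $x\xrightarrow{t}y$ for some $t\in T$ with $\|t\|\le\sigma$.

This definition does not mention $F$. By (1) and Proposition 2.2, $\mathcal R$ is semilinear of moderate norm. Because $F$ is finite, $\mathcal R$ satisfies the hypothesis of Lemma 4.2. Hence a moderate $\sigma$ suffices for every $n$. So for $n\ge B$, the marking $q_0+Pn$ reaches $E$ by a flat run with $(2k+3)+1+\ell$ words of moderate weight.

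Finally, let $x\in S$. With $\ell$ words it reaches $E$ or some $q+Pn\in H$. If $n$ has an entry less than $B+B_1$, this marking lies in $\partial_{B+B_1}H$. Otherwise, continue with the word in (2) and then with the run just constructed. In total at most $2\ell+2k+5$ words are used. □

Passing to the boundary creates many new constants. However, it only creates sets of periods that are subsets of old ones, and Lemma 5.2 treats all constants with the same periods at once. The number of applications therefore does not depend on the numbers that arise. This is why the final bound is elementary.

**Theorem 5.3.** *There is an absolute constant $C_1$ with the following property. Let $S,E\subseteq\mathbb N^k$ and $T\subseteq\mathbb N^{2k}$ be semilinear. Let $d\ge k$ bound the total number of constants and periods of $S$. Let $N_0\ge2$ bound the norms of $S,E,T$ and the number of linear sets of $T$. Put*
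$$\ell=2^{2^{C_1d}},\qquad N=N_0^{\ell}.$$
*If some finite $F\subseteq T$ drains $S$ into $E$, then $x\leadsto_{\ell,N}E$ over $T$ for all $x\in S$.*

**Proof.** List all subsets of the sets of periods of $S$ as $P_1,\dots,P_s$, in order of nonincreasing cardinality. Then $s\le2^d$. For $j=0,\dots,s$, we construct integers $\ell_j,N_j$ and sets $H_i=Q_i+P_i^*\subseteq S$ for $i>j$. The sets $Q_i$ are finite, depend on $j$, and have norm at most $N_j$. They satisfy
$$x\leadsto_{\ell_j,N_j}E\cup\bigcup_{i>j}H_i\quad\text{for all }x\in S .$$

For $j=0$, take $\ell_0=0$ and group the linear sets of $S$ by their periods. Some $Q_i$ may be empty.

Given stage $j$, apply Lemma 5.2 to $H=H_{j+1}$, with $E\cup\bigcup_{i>j+1}H_i$ in place of $E$. The net $F$ also drains $S$ into this larger set. We have
$$\partial_{N'}H_{j+1}=\bigcup_{p\in P_{j+1}}\bigl(Q_{j+1}+\{0,p,\dots,(N'-1)p\}\bigr)+(P_{j+1}\setminus\{p\})^* .$$
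Each set $P_{j+1}\setminus\{p\}$ occurs later in the list. Add the new constants to the corresponding $Q_i$. This gives stage $j+1$, with $\ell_{j+1}=2\ell_j+2k+5$ and $N_{j+1}=N_j(N'+1)$.

Thus $\ell_j\le2^s(2k+5)$ and $N_{j+1}\le N_j^{2^{O(2^d)}}$. It follows that $N_s\le N_0^{2^{O(4^d)}}$. At stage $s$ only $E$ remains as a target. □

## 6. Synthesis and equivalence

### 6.1. The synthesis problem

We consider the following problem.

**Synthesis from a reachability set (SRS)**

*Instance:* Semilinear sets $S\subseteq\mathbb N^k$ and $T_0\subseteq\mathbb N^{2k}$.

*Question:* Are there a finite $F\subseteq T_0$ and a marking $c$ such that $R(F,c)=S$?

For unrestricted nets, take $T_0=\mathbb N^{2k}$. Say that a transition $(u,v)$ *preserves* $S$ if $u+z\in S$ implies $v+z\in S$ for all $z\in\mathbb N^k$. Then $R(F,c)=S$ if and only if $c\in S$, every transition of $F$ preserves $S$, and $S\subseteq R(F,c)$.

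It is not enough to test whether all preserving transitions together reach $S$. For example, let
$$S=\{(1,0,0)\}\cup L(0;\{(0,1,2)\})\cup L(0;\{(0,1,3)\}).$$
For each $x\in S$, the transition $((1,0,0),x)$ preserves $S$, so all of $S$ is reached in one step. On the other hand, a preserving transition enabled somewhere on the two rays is enabled far out on both. Its effect is then parallel to both rays, and hence zero. A finite preserving net therefore reaches only finitely many markings from any $c\in S$.

**Lemma 6.1.** *Let $S$ and $T$ be semilinear, and suppose that $S=R(F,c)$ for a finite $F\subseteq T$. Let $\ell,N$ be the numbers of Theorem 5.3 for $S$, $E=\{c\}$ and $T$. Then $c\leadsto_{\ell,N}x$ over $T$ for all $x\in S$.*

**Proof.** Replace every transition $(u,v)$ by $(v,u)$. The reversal of $F$ drains $S$ into $\{c\}$. Apply Theorem 5.3 and reverse the resulting runs. □

For $T=F$, this is Leroux's flatability theorem [10] with an explicit bound.

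Now let $T$ be the set of transitions in $T_0$ that preserve $S$. Write $x\approx y$ if $x$ and $y$ are mutually reachable over $T$. Call $c\in S$ a *source* if $y\in S$, $t\in T$, $y\xrightarrow{t}x$ and $x\approx c$ together imply $y\approx c$. Best and Esparza [3] use mutual reachability in a similar way to find home states. The procedure *SYN* is shown in Fig. 1.

```
Procedure SYN
Input:   Semilinear sets S and T0, and optionally a marking c in S.
Output:  A net F ⊆ T0 and a marking c with R(F,c) = S, or "no".

T := the set of transitions in T0 that preserve S;
If c is not given then
    If S has a source then let c be a source
    else output "no" and halt;
Compute ℓ and N of Theorem 5.3 for S, {c} and T;
If c ⇝(ℓ,N) x over T for every x in S
    then output F := {t in T : ‖t‖ < N} and c
    else output "no";
```

Fig. 1. The procedure *SYN*.

**Theorem 6.2.** *The problem SRS is decidable in elementary time, and a solution is constructed whenever one exists. The same holds when the initial marking is prescribed.*

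**Proof.** Suppose that *SYN* outputs $F$ and $c$. Then $c\in S$ and $F$ preserves $S$. Words over $T$ of weight at most $N$ use only transitions of $F$, so $S\subseteq R(F,c)$. Hence $R(F,c)=S$.

Conversely, let $S=R(F_0,c_0)$ with a finite $F_0\subseteq T_0$. Then $F_0\subseteq T$. If $c_0$ is prescribed, the final test succeeds by Lemma 6.1.

Otherwise, note that $c_0$ is a source, since it reaches every marking of $S$. So the procedure finds some source $c$. Following a run from $c_0$ to $c$ backwards shows that $c_0\approx c$. Add to $F_0$ the finitely many transitions of a run over $T$ from $c$ to $c_0$. The resulting net has reachability set $S$ from $c$. Again the final test succeeds by Lemma 6.1.

It remains to bound the time. The set $T$ is defined by a Presburger formula, so a representation of it is found in elementary time. For elementary $\ell$ and $N$, we can list the words over $T$ of weight at most $N$. By (1), this gives a formula of elementary size for $\leadsto_{\ell,N}$.

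Next apply Corollary 3.5 to $\mathcal V(T)$ with a singleton target, and use Lemma 4.1. There is an elementary $B'$, independent of $x$ and $y$, such that
$$x\approx y\iff x\leadsto_{2k+3,B'}y\ \text{ and }\ y\leadsto_{2k+3,B'}x\quad\text{over }T.$$
Thus the set of sources has a formula of elementary size. A source, if there is one, is found in elementary time and has elementary norm. The numbers $\ell$ and $N$ are therefore elementary, and the final test is a Presburger sentence of elementary size. Proposition 2.4 completes the proof. □

### 6.2. The equivalence problem

**Theorem 6.3.** *Given a net $F$, a marking $c$ and a semilinear set $S$, it is decidable in elementary time whether $R(F,c)=S$.*

**Proof.** Check that $c\in S$ and that every transition of $F$ preserves $S$. Both conditions are necessary, and together they give $R(F,c)\subseteq S$. Equality then holds if and only if some subnet of $F$ has reachability set $S$ from $c$. Apply Theorem 6.2 with $T_0=F$. □

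Neither inclusion can be tested separately in elementary time. Deciding whether $0\in R(F,c)$ is Ackermann-hard [4, 12]. This is the inclusion $\{0\}\subseteq R(F,c)$, and its negation is the inclusion $R(F,c)\subseteq\mathbb N^k\setminus\{0\}$.

Equality is EXPSPACE-hard. Coding each state by a place turns the universality problem of [9] into an instance of it.

**Corollary 6.4.** *There is a procedure that, given $F$ and $c$ with $R(F,c)$ semilinear, outputs a shortest representation of $R(F,c)$. Its running time is elementary in the sizes of the input and the output.*

**Proof.** Test the representations in order of size by Theorem 6.3. □

**Corollary 6.5.** *Let $S$ and $E$ be semilinear, and let every transition of $F$ preserve $S$. It is decidable in elementary time whether every marking of $S$ can reach $E$.*

**Proof.** Runs from $S$ stay in $S$, so the property says that $F$ drains $S$ into $E$. By Theorem 5.3 with $T=F$, it is equivalent to the Presburger sentence stating that $x\leadsto_{\ell,N}E$ for all $x\in S$. □

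This is the home-space problem for an inductive set. For arbitrary semilinear sets of initial markings, that problem is Ackermann-complete [8]. Taking $S=\mathbb N^k$ and reversing the net, we can also decide in elementary time whether every marking is reachable from a semilinear set. This problem was shown to be decidable, without a complexity bound, in [9].

## 7. Applications to learning parallel computation models

Several models are obtained by imposing a Presburger condition on each transition $(u,v)$.

1. Vector addition systems: for each $i$, either $u(i)=0$ or $v(i)=0$.
2. Nets that conserve the number of tokens: the entries of $u$ and of $v$ have the same sum.
3. Communication-free nets: $u$ is a unit vector.
4. Commutative grammars over given symbols: $u$ is nonzero and vanishes on the terminals. The initial marking is the start symbol, and the reachability set is the set of sentential forms.

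For each of these models, Theorem 6.2 decides which semilinear sets it can realize.

As in [17], a *restricted* query presents a semilinear conjecture and receives only *yes* or *no*. A restricted equivalence query can be replaced by one restricted subset query and one restricted superset query.

**Theorem 7.1.** *There is a learning procedure that, given $k$ and a semilinear set $T_0$ of transitions, makes restricted equivalence queries about an unknown semilinear set $S\subseteq\mathbb N^k$ and halts. It outputs $F\subseteq T_0$ and $c$ with $R(F,c)=S$, or correctly reports that there are none. Its running time is elementary in the size of the input and the minimum size of a representation of $S$.*

**Proof.** Submit the semilinear representations in order of size until one is accepted. Then run *SYN*. □

In particular, a net with the same reachability set as an unknown weakly persistent net can be learned in this way. By Theorem 6.3, a teacher who holds the unknown net can also answer every query in elementary time.

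## 8. Concluding remarks

The semilinear sets that are reachability sets of Petri nets form a decidable family, and a net for each of them can be found in elementary time. The proof does not use the decidability of the reachability problem. It also shows that a net whose reachability set has a short semilinear description reaches all its markings by short loops.

Two questions remain. First, we have not determined the exact complexity, and the equivalence problem may well be EXPSPACE-complete. Second, our restrictions on nets concern single transitions. Weak persistence is a property of the whole net, so the net that we construct has the required reachability set but need not be weakly persistent. We do not know whether the existence of a weakly persistent solution is decidable.
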